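# A Short Convergence Proof for the General Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We derive the convergence of the general bundle method in a Hilbert space from one elementary inequality. A centre at which the method stalls is a minimizer, provided the objective is Lipschitz on bounded sets. An example shows that, in infinite dimension, finiteness of the objective is not enough for this. If the method never stalls and the sum of the prox parameters diverges, the centres form a minimizing sequence. If moreover the parameters are bounded and a minimizer exists, the centres converge weakly.

**Keywords:** Convex minimization, bundle method, proximal method, null step, diagonalization.

## 1. Introduction

A bundle method ([7, 8]) applies the prox mapping to lower models of a convex function $f$, and moves its centre only when a descent test is passed. Correa and Lemaréchal [3, Theorem 4.4] proved convergence for a general class of models, and Bahraoui [1, Theorem 4.2] recovered their theorem from a diagonal approximate prox method. We give a shorter proof of it.

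The main work lies in an infinite run of rejected, or null, steps at a centre $x$. In [1], following [3], one shows that the model error vanishes and that the trial points converge to $\operatorname{prox}_{\lambda f}x$. One then passes to the limit in the test and identifies $x$ as a fixed point. The analyses [4, 5] estimate a two-cut subproblem and compare its value with the Moreau envelope of $f$. The closest arguments are those of Liao and Zheng [10] and Lin and Zhang [11], which obtain rates in $\mathbb R^n$. They bound the model error at a later trial point, and then use the Moreau envelope or a growth condition.

The proof below needs none of these intermediate objects. The failed test and the newest cut show directly that the predicted decrease contracts, up to a vanishing term; this is inequality (7). Everything else comes from substitutions in a single inequality, with Opial's lemma for weak convergence. The ingredients are classical and are credited in Remark 4.2. The gain lies in the steps that are removed.

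One hypothesis needs care. Part (i) of [1, Theorem 4.2] is printed with the sole assumption $\operatorname{dom}f=X$, but its proof invokes a proposition requiring $f$ to be Lipschitz on bounded sets. The two conditions agree in finite dimension. In infinite dimension the printed statement is false (Example 4.3), so we prove (i) under the hypothesis actually used in [1]. Part (ii) needs no additional hypothesis.

Section 2 contains two lemmas, Section 3 treats the null steps, and Section 4 proves the theorem. Section 5, on which nothing else depends, obtains the two diagonal theorems of [1] from the same lemmas.

## 2. Two Lemmas for Prox Iterations

Throughout, $X$ is a real Hilbert space and $\Gamma_0(X)$ is the set of proper closed convex functions on $X$. Such functions are weakly lower semicontinuous. For $\varphi\in\Gamma_0(X)$ and $\lambda>0$, the point $y=\operatorname{prox}_{\lambda\varphi}x$ is characterized by $(x-y)/\lambda\in\partial\varphi(y)$.

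**Lemma 2.1.** *Let $x,y\in X$, $\lambda>0$, $c\in\mathbb R$, and let $\psi$ be a function with $\psi\ge c+\lambda^{-1}\langle x-y,\cdot-y\rangle$. Then, for all $z\in X$,*

$$\|z-y\|^2+\|y-x\|^2\le\|z-x\|^2+2\lambda(\psi(z)-c).\tag{1}$$

*Proof.* Use $2\langle x-y,z-y\rangle=\|z-y\|^2+\|y-x\|^2-\|z-x\|^2$. □

**Lemma 2.2** (Opial [12]). *Let $S\subset X$ be nonempty. If $\|x_n-z\|$ converges for every $z\in S$, and every weak limit of a subsequence of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak subsequential limits $z,z'$ coincide. The quantity

$$2\langle x_n,z'-z\rangle=\|x_n-z\|^2-\|x_n-z'\|^2+\|z'\|^2-\|z\|^2$$

converges. Hence $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, that is, $z=z'$. □

## 3. Null Steps at a Fixed Centre

Fix $f\in\Gamma_0(X)$, $x\in\operatorname{dom}f$, $\lambda>0$ and $m\in\,]0,1[$. The inner loop of [3] starts from any $\varphi^0\in\Gamma_0(X)$ with $\varphi^0\le f$. For $k=0,1,\dots$, set

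$$y_k:=\operatorname{prox}_{\lambda\varphi^k}x,\qquad \delta_k:=f(x)-\varphi^k(y_k),\qquad l_k:=\varphi^k(y_k)+\lambda^{-1}\langle x-y_k,\cdot-y_k\rangle .$$

Thus $\delta_k$ is the predicted decrease, and $l_k\le\varphi^k\le f$. The loop ends as soon as

$$f(x)-f(y_k)\ge m\delta_k.\tag{2}$$

Otherwise one chooses $g_k\in\partial f(y_k)$ and $\varphi^{k+1}\in\Gamma_0(X)$ with

$$\max\{l_k,\ f(y_k)+\langle g_k,\cdot-y_k\rangle\}\le\varphi^{k+1}\le f.\tag{3}$$

As in [1], the existence of $g_k$ is part of the assumption that the method can be run.

Put $r_k:=2\lambda\delta_k-\|y_k-x\|^2$. With $c=\varphi^k(y_k)$, inequality (1) reads

$$\|z-y_k\|^2\le r_k+\|z-x\|^2+2\lambda(\psi(z)-f(x))\qquad(z\in X,\ \psi\ge l_k).\tag{4}$$

The choice $\psi=f$, $z=x$ gives

$$\|y_k-x\|^2\le r_k,\qquad\text{hence}\qquad 0\le r_k\le2\lambda\delta_k\le2r_k.\tag{5}$$

**Proposition 3.1.** *Suppose that (2) fails for every $k$. Then $\{y_k\}$ is bounded. If $\{g_k\}$ is also bounded, then $x$ minimizes $f$.*

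*Proof.* The choice $\psi=\varphi^{k+1}$, $z=y_{k+1}$ in (4) gives

$$\|y_{k+1}-y_k\|^2\le r_k-r_{k+1}.\tag{6}$$

So the nonnegative sequence $\{r_k\}$ decreases, and $y_{k+1}-y_k\to0$. By (5), $\{y_k\}$ and $\{\delta_k\}$ are bounded.

Evaluate the second minorant in (3) at $y_{k+1}$ and use the failure of (2):

$$\delta_{k+1}\le f(x)-f(y_k)-\langle g_k,y_{k+1}-y_k\rangle\le m\delta_k+\|g_k\|\,\|y_{k+1}-y_k\|.\tag{7}$$

If $\{g_k\}$ is bounded, then $\limsup\delta_k\le m\limsup\delta_k$, so $\delta_k\to0$. By (5), $r_k\to0$ and $y_k\to x$. Letting $k\to\infty$ in (4) with $\psi=f$ leaves $f(z)\ge f(x)$ for all $z$. □

## 4. Convergence of the General Bundle Method

Let $f\in\Gamma_0(X)$, $m\in\,]0,1[$ and $\lambda_n>0$. Take $x_0\in\operatorname{dom}f$, so that the test (2) makes sense. At stage $n\ge1$, run the inner loop with $x=x_{n-1}$ and $\lambda=\lambda_n$. If $k_n$ is the first index satisfying (2), set $x_n:=y_{k_n}$. If there is none, set $k_n:=+\infty$; the method then stalls at $x_{n-1}$.

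**Theorem 4.1.**

*(i). If $k_n=+\infty$ for some $n$, and $f$ is finite and Lipschitz on bounded sets, then $x_{n-1}$ minimizes $f$. This applies in particular when $\operatorname{dom}f=X$ and $\dim X<\infty$.*

*(ii). If every $k_n$ is finite and $\sum\lambda_n=+\infty$, then $f(x_n)\to\inf_Xf$. If in addition $\bar\lambda:=\sup\lambda_n<+\infty$ and $\operatorname{Argmin}f\ne\emptyset$, then $\{x_n\}$ converges weakly to a minimizer of $f$.*

*Proof.* (i). The subgradients of $f$ are bounded on the bounded set $\{y_k\}$, so Proposition 3.1 applies.

(ii). Let $d_n$ be the value of $\delta_{k_n}$ at stage $n$. By (5) and (2),

$$0\le md_n\le f(x_{n-1})-f(x_n),$$

so $f(x_n)$ decreases to some $\mu\ge-\infty$. By (4) with $\psi=f$, and since $r_{k_n}\le2\lambda_nd_n$,

$$\|z-x_n\|^2\le\|z-x_{n-1}\|^2+2\lambda_n\,[\,d_n+f(z)-f(x_{n-1})\,].\tag{8}$$

Suppose that $f(z)<\mu$ for some $z$. Then $\mu$ is finite, so $d_n\to0$ and the bracket tends to $f(z)-\mu<0$. As $\sum\lambda_n=+\infty$, (8) makes $\|z-x_n\|^2$ eventually negative, which is absurd. Hence $\mu=\inf_Xf$.

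Now let $\bar\lambda<+\infty$ and $z\in\operatorname{Argmin}f$. The bracket in (8) is at most $(f(x_{n-1})-f(x_n))/m$, so

$$\|z-x_n\|^2+\frac{2\bar\lambda}{m}f(x_n)$$

is nonincreasing. Since $f(x_n)\to f(z)$, it follows that $\|z-x_n\|$ converges. Weak subsequential limits of $\{x_n\}$ minimize $f$ by weak lower semicontinuity, and Lemma 2.2 concludes the proof. □

**Remark 4.2.** Part (ii) covers the case $0<\underline\lambda\le\lambda_n\le\bar\lambda$ stated in [1]. Its proof is the classical distance estimate of [3], with the error absorbed into a monotone quantity. Estimates (5) and (6) are standard, and appear in this form in [11, (4.7), (4.8)]; see also [5, Lemma 4] and [10, Lemma 2]. Deducing optimality from a vanishing predicted decrease is classical too ([7, Chapter XV], [8]).

Inequality (7) takes the place of the model-error estimates in [1, Proposition 3.2], [10, Lemma 3] and [11, Proposition 4.1]. Unlike those, it never evaluates $f$ at the later trial point.

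**Example 4.3** (in (i), $\operatorname{dom}f=X$ does not suffice). We use a familiar type of finite convex function that is unbounded on a ball (cf. [2]). Let $e,e_1,e_2,\dots$ be orthonormal in $X=\ell^2$. For $j=1,2,\dots$ in turn, list the unit vectors

$$\cos(i\pi/2^{j+1})\,e_j+\sin(i\pi/2^{j+1})\,e_{j+1},\qquad i=0,\dots,2^j-1,$$

and call the resulting sequence $u_0,u_1,\dots$. Then $u_k\perp e$ and $u_k\rightharpoonup0$. The numbers $s_k:=1-\langle u_k,u_{k+1}\rangle$ are positive and summable, since the $j$th block contributes at most $\pi^2/2^{j+3}$. Define

$$c_k:=\sum_{i\ge k}s_i,\qquad M_k:=\frac{c_0+2}{s_k}>1,\qquad y_k:=e+u_k,$$

$$a_k(z):=-c_k-\langle y_k,z\rangle,\qquad b_k(z):=M_k(\langle u_k,z\rangle-1),\qquad f:=\sup_k\max\{a_k,b_k\}.$$

The function $f$ is closed and convex. It is finite everywhere, because $a_k(z)\le\sqrt2\|z\|$ and, for each $z$, $b_k(z)<0$ when $k$ is large. As $f(0)=0$ and $f(e)=-1$, the origin is not a minimizer.

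Take $x_0=0$, $\lambda_1=1$, $\varphi^0=a_0$ and $\varphi^{k+1}=\max\{a_k,b_k,a_{k+1}\}$. We have

$$a_k(y_{k+1})=a_{k+1}(y_{k+1})=-c_{k+1}-2\ge-c_0-2=b_k(y_{k+1}).$$

So, for every $k$, the affine function $a_k$, whose gradient is $-y_k$, supports $\varphi^k$ at $y_k$. Hence $y_k=\operatorname{prox}_{\varphi^k}0$, $l_k=a_k$ and $\delta_k=c_k+2$.

All the $a_j$ and $b_j$ are nonpositive at $y_k$, and $b_k(y_k)=0$. Therefore $f(y_k)=0$, and $g_k:=M_ku_k\in\partial f(y_k)$ produces the cut $b_k$. Thus (3) holds. The test (2) reads $0\ge m(c_k+2)$ and always fails, so the method stalls at a point that is not a minimizer.

**Remark 4.4.** If $\varphi^{k+1}\ge\varphi^k$ for all $k$, as when all cuts are kept, then $\operatorname{dom}f=X$ does suffice in (i). Indeed, (4) with $\psi=\varphi^j$ and $z=y_j$ gives $\|y_j-y_k\|^2\le r_k-r_j$ for $j>k$, so $\{y_k\}$ converges strongly. A finite closed convex function on $X$ is locally Lipschitz, so $\{g_k\}$ is bounded and Proposition 3.1 applies.

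## 5. The Diagonal Approximate Prox Method

For completeness we prove Theorems 2.4 and 2.7 of [1], which extend results of Lemaire [9]. Let $f^n\in\Gamma_0(X)$, $\lambda_n>0$ and $\epsilon_n\ge0$, and suppose that

$$(x_{n-1}-x_n)/\lambda_n\in\partial_{\epsilon_n}f^n(x_n),\qquad n\ge1.$$

Put $v_n:=f^n(x_n)$, which is finite, and $\mu_n:=\inf_Xf^n$. Lemma 2.1 with $\psi=f^n$ and $c=v_n-\epsilon_n$ gives

$$\|z-x_n\|^2\le\|z-x_{n-1}\|^2+2\lambda_n(f^n(z)+\epsilon_n-v_n).\tag{9}$$

**Theorem 5.1.** *Let $g$ be a proper function such that $\limsup f^n(z)\le g(z)$ on $\operatorname{dom}g$ and $\inf_Xg\le\liminf\mu_n$. Assume that $t_n:=\sum_{k\le n}\lambda_k\to+\infty$ and $\epsilon_n\to0$. Then the means $A_n:=t_n^{-1}\sum_{k\le n}\lambda_kv_k$ satisfy*

$$\liminf v_n=\lim A_n=\inf_Xg.$$

*Proof.* This is Güler's summation argument [6], as in [1]. Let $c>g(z)$, and choose $N$ such that $f^n(z)+\epsilon_n\le c$ for $n>N$. Summing (9) gives

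$$\sum_{k=N+1}^n\lambda_k(v_k-c)\le\tfrac12\|z-x_N\|^2,$$

whence $\limsup A_n\le c$. Since $t_n\to+\infty$, any eventual lower bound for $v_n$ is a lower bound for $\liminf A_n$. Therefore

$$\inf_Xg\le\liminf v_n\le\liminf A_n\le\limsup A_n\le\inf_Xg.\qquad\square$$

Recall that $f^n$ Mosco converges to $f$ when two conditions hold. Every $z$ is the strong limit of points $z_n$ with $\limsup f^n(z_n)\le f(z)$, and $f(w)\le\liminf f^{n_j}(w_j)$ whenever $n_j\uparrow\infty$ and $w_j\rightharpoonup w$.

**Theorem 5.2.** *Let $f\in\Gamma_0(X)$ have a minimizer, and assume that $\sum\lambda_n(f^n(z)-\mu_n+\epsilon_n)<+\infty$ for every $z\in\operatorname{Argmin}f$. Assume also one of the following:*

*(a). $\{f^n\}$ is decreasing, $f=\operatorname{cl}(\inf_nf^n)$, $\sum\lambda_n=+\infty$ and $\sum\epsilon_n<+\infty$;*

*(b). $\inf\lambda_n>0$ and $f^n$ Mosco converges to $f$.*

*Then $v_n\to\min_Xf$, and $\{x_n\}$ converges weakly to a minimizer of $f$.*

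*Proof.* Let $\mu:=\min_Xf$ and $z\in\operatorname{Argmin}f$. Put $\eta_n:=2\lambda_n(f^n(z)-\mu_n+\epsilon_n)$. Then (9) becomes

$$\|z-x_n\|^2+2\lambda_n(v_n-\mu_n)\le\|z-x_{n-1}\|^2+\eta_n .$$

Thus $\|z-x_n\|^2+\sum_{j>n}\eta_j$ is nonincreasing. It follows that $\|z-x_n\|$ converges and that $\sum\lambda_n(v_n-\mu_n)<+\infty$.

In both cases $\limsup\mu_n\le\mu$. In case (b), $v_n-\mu_n\to0$. In case (a), $\liminf(v_n-\mu_n)=0$, and $\{v_n\}$ has a limit because (9) at the point $x_{n-1}$ gives $v_n\le v_{n-1}+\epsilon_n$. Either way, $\limsup v_n\le\mu$.

If $x_{n_j}\rightharpoonup w$, then

$$\mu\le f(w)\le\liminf v_{n_j}\le\mu.$$

The middle inequality follows from $f\le f^n$ and weak lower semicontinuity in case (a), and from Mosco convergence in case (b). So $w$ is a minimizer, and Lemma 2.2 gives weak convergence. The last display then applies to the whole sequence and yields $v_n\to\mu$. □
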